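# Optimal Evaluation Metrics for Time-Series Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anomaly detectors are selected by their scores, so guarantees about an evaluation metric must hold for the numbers that are actually stored. Wagner et al. introduced nine simple and nine advanced properties of such metrics, with the scores LARM and ALARM designed to satisfy them. With its default parameters, LARM needs $\Omega(n)$ bits to keep its guarantee on series of length $n$. We construct CALM, an explicit integer metric that satisfies all simple properties with $(9/3200+o(1))n^4$ values, or $4\log_2 n+O(1)$ bits. This is optimal, including the leading constant, and no parameterization of LARM attains the order $n^4$. A variant is optimal up to a constant factor on every individual ground truth. We also show that the advanced properties are inconsistent as stated, and that ALARM still fails after they are repaired. We determine exactly which subsets of the eighteen properties can be satisfied and give a metric for each, including one for all repaired advanced properties.

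## 1 Introduction

Methods for time-series anomaly detection (TSAD) are compared by reducing their predictions to a single score. Wagner et al. (2025) stated nine *simple properties* that such a score should have and showed that none of 37 existing metrics has them all. Their main theorem (Thm. 6.1 there) says that a new metric, LARM, does. A companion theorem (Thm. 6.2 there) makes the same claim for ALARM and nine *advanced properties*.

However, LARM obtains its guarantee from exponentially small differences between scores, which rounding destroys. It is also unclear which further requirements can be added to the simple ones. We settle both matters. Our contributions are:

- **A stronger existence theorem.** The integer metric CALM satisfies all simple properties and every advanced property compatible with them. It runs in linear time and takes at most $\frac{9}{3200}n^4+O(n^3)$ values (Thm. 6.1).
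- **Matching lower bounds.** No metric with the simple properties improves on the leading term, and LARM needs $\Omega(n^5)$ values however it is parameterized (Thms. 5.1 and 5.2). We also find the optimal order for each ground truth (Thm. 6.2).
- **A complete classification.** After two amendments, a subset of the eighteen properties is satisfiable if and only if it avoids four explicit pairs. This gives a valid replacement for ALARM (Thm. 6.3).

Throughout, statements and numbers attributed to Wagner et al. refer to the arXiv version of October 2025.

## 2 What does a guarantee cost?

By default, LARM gives weight $2^{-i}$ to a true positive at time $i$. Consider one anomaly of length 67. The properties require a strict gain when a prediction ending in $001$ is changed to end in $010$. No order-preserving rounding of LARM to 64 bits retains all these gains (Thm. 5.1).

A slower decay is the obvious remedy, but it fails. On an anomaly of length six, give time $i$ the weight $(100-i)/1000$. Then $010100$ outscores $100001$, although the latter responds earlier with equally many alarms and true positives. This violates Prop. 8 below.

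**These examples raise our main question:** how many different scores do the properties themselves require?

## 3 Related Work

**TSAD metrics.** Point adjustment (Xu et al., 2018) can reward random predictions (Kim et al., 2022). Range-based metrics (Tatbul et al., 2018) account for position and fragmentation within an anomaly. Sørbø and Ruocco (2024) compare many proposals on examples. More recently, Li et al. (2026) score detections by their role relative to an anomaly, Lyu (2026) tests metrics against repeated random guessing, and Sylligardos et al. (2026) accelerate and adapt volume-under-surface measures.

**Formal properties.** The closest work is Wagner et al. (2025). We take from it the properties and the idea of separate terms for patterns, false alarms, and false positives. We know of no later strengthening of its theorems. For classification, Gösgens et al. (2021) prove that certain desirable properties conflict and construct measures satisfying all but one. Geist and Endriss (2011) search systematically for conflicts among axioms for ranking sets. Thm. 6.3 is a result of this kind for TSAD.

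**Chains and inversions.** Relating the number of levels of an order to its longest chain goes back to Mirsky (1971). The effect of a transposition on the number of inversions is standard in the study of the Bruhat order (Björner and Brenti, 2005). We use both ideas and prove what we need.

## 4 Formalizing the Requirements

### 4.1 Formal Problem Setting

A metric assigns a real number $m(g,p)$ to a ground truth $g\in\{0,1\}^n$ and a prediction $p\in\{0,1\}^n$. We write $p\succ q$ for $m(g,p)>m(g,q)$.

An *alarm* of a binary word $x$ is a maximal interval of ones. Let $r(x)$ be the number of alarms, $w(x)$ the number of ones, and $f(x)$ the position of the first one. The maximal intervals of ones and zeros of $g$ are its *anomaly windows* $A$ and *normal windows* $N$. Subscripts denote restriction, and $e_i$ is the indicator of step $i$.

Let $K$ be the number of normal windows. Let $L$ and $M$ be the largest lengths of an anomaly window and a normal window, or zero if there is none. Put
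$$Q=\sum_N\left\lfloor \frac{(|N|+1)^2}{4}\right\rfloor,\qquad V(m,g)=\big|\{m(g,p):p\in\{0,1\}^n\}\big|.$$
A rounded metric is again a metric, so lower bounds on $V$ apply to every number format. All implied constants are absolute.

### 4.2 The Simple Properties

The following properties are due to Wagner et al.

**Property 1 (detection).** If $p,q$ agree outside $A$ and $p_A\ne0=q_A$, then $p\succ q$.

**Property 2 (redundant alarms).** If $p_A\neq 0$, $q$ arises from $p$ by adding ones in $A$ after the last one of $p_A$, and $r(q_A)=r(p_A)+1$, then $p\succ q$.

**Property 3 (false positives).** If $q=p+e_i$ with $i\in N$ and $r(p_N)=r(q_N)$, then $p\succ q$.

**Property 4 (false alarms).** If $p,q$ agree outside $N$ and $r(p_N)<r(q_N)$, then $p\succ q$.

**Property 5 (permutations).** If $p,q$ agree outside $N$, $w(p)=w(q)$, and $r(p_N)=r(q_N)$, then $m(g,p)=m(g,q)$.

**Property 6 (trust).** If $p,q$ agree outside $A\cup N$, $r(p_A)=r(q_A)$, $p_N=0$, and $w(q_N)=1$, then $p\succ q$.

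**Property 7 (true positives).** If $p=q+e_i$ with $i\in A$ and $r(p_A)\le r(q_A)$, then $p\succ q$.

**Property 8 (timing).** If $p,q$ agree outside $A$, $r(p_A)=r(q_A)$, $w(p)=w(q)$, and $f(p_A)<f(q_A)$, then $p\succ q$.

**Property 9 (early bias).** If $p$ arises from $q$ by moving a one in $A$ to an earlier empty position of $A$, and $r(p_A)\le r(q_A)$, then $p\succ q$.

### 4.3 Are the advanced properties consistent?

The advanced Props. 10–18, listed in Appendix B, distinguish early, late, and true false alarms. As stated, they cannot be satisfied: the two halves of Prop. 15 contradict each other, and Prop. 16 contradicts Prop. 11 (Lemma B.1).

We therefore add one hypothesis to Prop. 15(ii) and one to Prop. 16. Both are inequalities that the proofs of Wagner et al. already use. Unless stated otherwise, we mean the amended properties. Corollary B.3 treats the unamended ones.

## 5 Where evaluation metrics reach their limits

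LARM is defined as
$$\frac{1}{r(g)}\sum_{A:\,p_A\ne0}\frac{1+\alpha(p_A)}{2^{r(p_A)}}-\sum_N\Big(2r(p_N)+\beta(w(p_N))\Big),$$
where $\alpha$ takes values in $[0,1)$ and $\beta$ in $[0,1]$. The defaults are $\alpha(p_A)=\sum_{i\in A}2^{-i}p(i)$ and $\beta(k)=1-1/k$, with $\beta(0)=0$. ALARM is recalled in Appendix B.

**Theorem 5.1.**

1. *Let $g=1^n$ with $n\ge3$, and let $m$ be a nondecreasing function of the default LARM. If $m$ satisfies Prop. 9, then $V(m,g)>2^{n-3}$.*
2. *For any $\alpha,\beta$ with which LARM satisfies Props. 1–9, it takes $\Omega(n^5)$ values on some ground truth of length $n$.*
3. *The default LARM violates Prop. 14. ALARM violates Prop. 11 for all choices of its parameters.*

The next bound holds for every metric.

**Theorem 5.2.** *If $m$ satisfies Props. 1–9, then for every $g$,*
$$V(m,g)\ge 1+Q+(K+1)\max\Big\{0,\ \tfrac{4}{75}L^3-O(L^2)\Big\}.$$
*In particular, $V(m,g)\ge\frac{9}{3200}n^4-O(n^3)$ for some $g$ of length $n$.*

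Both theorems are proved in Appendix C. Table 1 compares these limits with the metrics of the next section.

| Metric | Simple properties | Advanced properties | Worst-case number of values |
|---|---|---|---|
| LARM, default | all | all but 10, 14, 15 | $2^n$ |
| LARM, any valid $\alpha,\beta$ | all | never 10 or 15 | $\Omega(n^5)$ |
| CALM | all | all but 10, 15 | $(9/3200+o(1))n^4$, optimal |
| ACALM$_{1,1}$ | 1–4, 6 | all | $O(n^4)$ |

*Table 1: Guarantees and their cost. The new metrics use default parameters.*

## 6 Towards Optimal Evaluations

The main task is to score the pattern inside one anomaly window. For a nonzero $x\in\{0,1\}^\ell$, put $x_0=x_{\ell+1}=0$ and form the sums of neighbors
$$y_i=x_i+x_{i+1},\qquad f(x)-1\le i\le\ell .$$
We measure lateness by the number of ascending pairs,
$$J(x)=|\{(i,j):i<j,\ y_i<y_j\}|.$$
Moving a one to the left lowers $J$ by at least two whenever $r$ and $f$ stay fixed. It remains to add a reward for an earlier first alarm that outweighs any change in $J$. With $r=r(x)$, define
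$$s=\ell-f(x)+2-2r,\qquad a=w(x)-r,\qquad G(s,r)=\sum_{u=1}^{s}\big(\lfloor u^2/4\rfloor+2ru+2\big),$$
$$T(x)=G(s,r)+(\ell+2)a-J(x),\qquad \varphi(x)=1+\ell^2\big(\lceil\ell/2\rceil-r\big)+\lfloor T(x)/2\rfloor .$$
Set $\varphi(0)=0$ and $W(\ell)=\lceil\frac4{75}(\ell+2)^3+\frac12(\ell+2)^2\rceil$. For a prediction $p$, let
$$\Phi=\sum_A\varphi(p_A),\quad D=|\{A:p_A\ne0\}|,\quad R=\sum_N r(p_N),\quad F=\sum_N w(p_N).$$

**Theorem 6.1.** *Let $\tau\ge0$ and $\kappa\ge\max\{W(L),M\}$ be integers, which may depend on $g$. The **C**ompact **AL**ignment **M**etric*
$$\mathrm{CALM}(g,p)=\Phi+\tau D-\kappa R-F$$
*is integer-valued, can be computed with $O(n)$ arithmetic operations, and satisfies Props. 1–9, 11–14, and 16–18. With the defaults $\tau=0$ and $\kappa=\max\{W(L),M\}$, its values on any ground truth lie in an interval of length at most*
$$\tfrac{9}{3200}\,n^4+O(n^3).$$

The leading term is optimal by Thm. 5.2. Neither missing property can be added, by Thm. 6.3. Among the seven advanced properties listed, all except Prop. 14 turn out to follow from the simple ones (Lemma B.2).

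For $n\le10^8$ and $L\le10^4$, the default score fits exactly in a signed 64-bit integer, since $\kappa<6\cdot10^{10}$, $R\le5\cdot10^7$, and $\Phi\le8nL^2$ (Lemma A.1).

The defaults are chosen to keep the range small, and other values express other priorities. For example, let $\tau=t(\kappa+M)$. Since $F\le MR$, every prediction with $D\ge1$ and $R\le tD$ then beats the zero prediction. The simple properties thus allow any false-alarm tolerance $t$, whereas LARM ranks every prediction with a false alarm below the zero prediction.

Giving up Prop. 14 lets us adapt to each ground truth.

**Theorem 6.2.** *The metric*
$$\mathrm{CALM}^*(g,p)=\Phi-\sum_{N:\,p_N\ne0}\Big(W(L)+(r(p_N)-1)(|N|+1-r(p_N))+w(p_N)\Big)$$
*satisfies Props. 1–9. Let $H(g)$ be the minimum of $V(m,g)$ over all metrics with these properties. For every $g$, both $H(g)$ and $V(\mathrm{CALM}^*,g)$ are $\Theta\big((K+1)L^3+Q\big)$, and both equal*
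$$\tfrac4{75}KL^3+Q+O\Big(K(L+1)^2+\sum_A|A|^3\Big).$$

The remaining advanced properties need two more statistics. Let $E$ count the normal windows $N$, directly followed by an anomaly window $A$, such that $p=1$ on $N\cup\{\min A\}$. Let $Y$ be the number of late alarms minus twice the number of early alarms. For $\varepsilon,\eta\in\{0,1\}$ and $U=8L^3$, define the **A**dvanced CALM by
$$\mathrm{ACALM}_{\varepsilon,\eta}=7\big(\mathrm{CALM}+\varepsilon U(D-E-R)\big)+\eta Y.$$

**Theorem 6.3.** *A set $S$ of Props. 1–18 is satisfied by some metric if and only if it contains none of the pairs*
$$\{5,15\},\qquad\{7,10\},\qquad\{8,10\},\qquad\{9,10\}.$$
*In that case it is satisfied by $\mathrm{ACALM}_{\varepsilon,\eta}$, where $\varepsilon=1$ exactly if $10\in S$, and $\eta=1$ exactly if $15\in S$. With default parameters, this metric takes $O(n^4)$ values.*

In particular, $\mathrm{ACALM}_{1,1}$ has all nine advanced properties. Thms. 6.1 and 6.2 are proved in Appendix A, and Thm. 6.3 in Appendix B.

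## 7 Conclusion

The simple properties require $(9/3200+o(1))n^4$ scores in the worst case, and CALM attains this number while satisfying every compatible advanced property. Four pairs account for all conflicts among the amended properties. For individual ground truths we have determined the order of the optimum. Its leading constant remains open when $\sum_A|A|^3$ is of the same order. Our results are theoretical, and we have not compared the resulting rankings on benchmarks.

## A Compact Alignment Metric (CALM)

Upper and lower bounds both involve
$$\psi(\ell,r)=\tfrac12r(\ell-2r)^2+\tfrac1{24}(\ell-2r)^3.$$
With $u=\ell-2r$, this equals $\ell u^2/4-5u^3/24$, which is largest on $[0,\ell]$ at $u=4\ell/5$. Hence
$$\max_{0\le r\le\ell/2}\psi(\ell,r)=\psi(\ell,\ell/10)=\tfrac4{75}\ell^3.\tag{1}$$

**Lemma A.1.** *Let $x,x'\in\{0,1\}^\ell$ be nonzero.*

1. *We have $1\le\varphi(x)\le8\ell^3$.*
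2. *If $r(x)=r(x')$, then $|\varphi(x)-\varphi(x')|\le W(\ell)$.*
3. *If $x'=p_A$ and $x=q_A$ for a pair as in Prop. 2, 7, 8, or 9, then $\varphi(x')>\varphi(x)$.*

*Proof.* The word $y$ has $s+2r\le\ell+1$ entries. Each alarm of length $k$ contributes two ones and $k-1$ twos. Thus $y$ has $2r$ ones, $a$ twos, and $s-a$ zeros, and
$$0\le J(x)\le a(s-a)+2rs\le\lfloor s^2/4\rfloor+2rs.$$
Consequently $T(x)=0$ if $s=0$, and
$$T(x)\le G(s,r)+(\ell+2)a,\qquad T(x)\ge G(s-1,r)+(\ell+2)a+2\ \text{ if }s\ge1.\tag{2}$$
Since $s\le\ell+1-2r$, comparing the sum $G$ with an integral and using (1) gives
$$0\le T(x)/2\le\psi(\ell+2,r)+\ell+\tfrac12\ell(\ell+2)\le W(\ell).$$
This proves part 2. Part 1 follows because $1\le r\le\lceil\ell/2\rceil$ and $W(\ell)\le6\ell^3$.

For part 3, let primes denote the quantities of $x'$. In all four properties, $r'\le r$ and $f'\le f$.

**Case 1: $\delta=r-r'\ge1$.** Here $s'\ge s+2$, and $s\le\ell-3$ because $r\ge2$. By (2),
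$$T(x')\ge G(s,r')+2=G(s,r)-\delta s(s+1)+2,\qquad T(x)\le G(s,r)+(\ell+2)s.$$
Thus $T(x')-T(x)\ge2-\delta s(s+\ell+3)\ge2-2\delta\ell^2$. The middle term of $\varphi$ gains $\delta\ell^2$, so $\varphi(x')\ge\varphi(x)+1$.

In the other cases $r'=r$. This excludes Prop. 2, so $a'\ge a$. It suffices to show that $T(x')\ge T(x)+2$.

**Case 2: $f'<f$.** Then $s'-1\ge s$, and the claim follows from (2).

**Case 3: $f'=f$ and a one is added at $i$.** Exactly one neighbor of $i$ is a one. So $(y_{i-1},y_i)$ changes from $(1,0)$ to $(2,1)$, or from $(0,1)$ to $(1,2)$. Either change amounts to deleting a zero and inserting a two. Deletion does not increase $J$, and insertion increases it by at most $\ell$. Since $s'=s$ and $a'=a+1$, the value $T$ gains at least two.

**Case 4: $f'=f$ and a one moves from $j$ to $i<j$.** Now $i>f$, $s'=s$, and $a'=a$. We show that $J$ drops by at least two.

Suppose $j=i+1$. The block $(y_{i-1},y_i,y_{i+1})$ changes from $(x_{i-1},1,1+x_{i+2})$ to $(x_{i-1}+1,1,x_{i+2})$. The number of twos is preserved, so $x_{i-1}=x_{i+2}$. The change is therefore $011\to110$ or $112\to211$, and $J$ drops by two.

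Suppose $j\ge i+2$. The entries $y_{i-1},y_i\in\{0,1\}$ rise by one, and the two later entries $y_{j-1},y_j\in\{1,2\}$ fall by one. As the number of twos is preserved, the first pair has as many ones as the second has twos. We can thus match each entry of the first pair with an entry of the second that exceeds it by one. So $y'$ arises from $y$ by two disjoint exchanges of ascending pairs.

Exchanging an ascending pair of values $u<v$ lowers $J$ by at least one. Indeed, that pair is no longer counted. An entry $z$ located between them contributes $[v<z]+[z<u]$ in place of $[u<z]+[z<v]$, which is no more. Contributions of all other entries are unchanged. ∎

### Proof of Theorem 6.1

**Prop. 1.** Both $\Phi$ and $D$ are larger for $p$, while $R$ and $F$ agree.

**Props. 2, 7, 8, 9.** Both $p_A$ and $q_A$ are nonzero, so only the term $\varphi(p_A)$ changes. Apply Lemma A.1(3).

**Prop. 3.** Only $F$ changes, and it is smaller for $p$.

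**Prop. 4.** We have $R(q)\ge R(p)+1$. Also $F(p)-F(q)\le M-1$, since $q_N\ne0$. So $p$ wins by at least $\kappa-M+1\geq 1$.

**Prop. 5.** All four statistics agree.

**Prop. 6.** The value of $D$ agrees, and $q$ pays an additional $\kappa+1$. By Lemma A.1(2), it gains at most $W(L)\le\kappa$ in $\Phi$.

**Props. 11–14, 16–18.** These follow from Lemma B.2 below.

**Running time.** We compute $J$ in one scan, keeping counts of the zeros and ones seen so far. The sum $G$ has at most $\ell$ terms.

**Range.** We have $0\le\Phi\le8n^3$ and $0\le F\le n$. The intervals counted by $R$ are pairwise nonadjacent and avoid a longest anomaly window, so $R\le(n-L)/2+1$. The default $\kappa$ is at most $\frac4{75}L^3+O(n^2)$. Since $L^3(n-L)\le\frac{27}{256}n^4$,
$$0\le\kappa R\le\tfrac2{75}L^3(n-L)+O(n^3)\le\tfrac9{3200}n^4+O(n^3).\qquad∎$$

### Proof of Theorem 6.2

A nonzero word of length $\nu$ with $r$ alarms has between $r$ and $\nu-r+1$ ones. The number of feasible pairs $(r,w)$ is therefore
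$$\sum_{r=1}^{\lceil\nu/2\rceil}(\nu-2r+2)=\lfloor(\nu+1)^2/4\rfloor.\tag{3}$$
The rank of $(r,w)$ in their lexicographic order is $(r-1)(\nu+1-r)+w$. Each normal window with $p_N\neq0$ is thus charged $W(L)$ plus this rank, which gives Props. 3–5. A single false positive in an otherwise empty window costs $W(L)+1$, which gives Prop. 6 by Lemma A.1(2). The other properties follow as above.

The scores are integers, so
$$H(g)\le V(\mathrm{CALM}^*,g)\le1+Q+KW(L)+8\sum_A|A|^3.$$
Together with Thm. 5.2, this proves the asymptotic formula.

There are at most $K+1$ anomaly windows, and $K\le Q$. The upper bound is therefore $O((K+1)L^3+Q)$. Thm. 5.2 matches it once $L$ exceeds an absolute constant. For bounded $L$, the bound $H(g)\ge1+Q\ge1+K$ suffices. ∎

## B Advanced Properties

### B.1 Definitions

These notions are those of Wagner et al.

- If $N$ directly precedes $A$, an alarm of $p_{N\cup A}$ that meets both windows is *early*.
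- If $N$ directly follows $A$, an alarm of $p_{A\cup N}$ that meets both windows is *late*.
- An alarm of $p$ contained in a normal window is a *true false alarm*.
- A window $A$ is *detected* if it meets an alarm of $p$ that starts in $A$ or in the normal window directly before $A$.

The four sets are denoted $EA(p)$, $LA(p)$, $TA(p)$, and $DA(p)$. The *normal part* of an early or late alarm is its intersection with $N$. We say that $p$ *crosses* the boundary between two windows if it equals one on both adjacent steps. Early alarms correspond to crossed normal-to-anomaly boundaries, and late alarms to crossed anomaly-to-normal boundaries.

For a positive integer $t$, the ALARM score is
$$|DA|+\frac1{|DA|}\sum_{A\in DA}\frac{1+\alpha(p_A)}{2^{r(p_A)}}-\beta(F)-\frac1t\Big(|TA|+\tfrac32|EA|+\tfrac12|LA|\Big).$$

### B.2 The Properties

Our two amendments appear in square brackets. In Prop. 16 we also read the printed condition $EA(p)=EA(p)$ as $EA(p)=EA(q)$. In Prop. 17 we take the first ones within $A$.

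**Property 10.** Suppose $p,q$ agree outside $A$ and $DA(p)=DA(q)\sqcup\{A\}$. If the normal part of every early or late alarm of $p$ meeting $A$ belongs to $TA(q)$, then $p\succ q$.

**Property 11.** Prop. 2 holds whenever $A\in DA(p)=DA(q)$ and some alarm of $p$ is contained in $A$.

**Property 12.** If $q=p+e_i$ with $i\in N$ and $r(p)\le r(q)$, then $p\succ q$.

**Property 13.** Suppose $p,q$ agree outside $N$, $DA(p)=DA(q)$, and $w(p)=w(q)$. If none of $|TA|,|EA|,|LA|$ is larger for $p$ than for $q$, and one is smaller, then $p\succ q$.

**Property 14.** If $p,q$ agree on all anomaly windows and have the same $w$, $EA$, $LA$, and $|TA|$, then $m(g,p)=m(g,q)$.

**Property 15.** Suppose $w(p)=w(q)$ and $DA(p)=DA(q)$. Suppose $p,q$ agree outside two disjoint sets $X,Z$, with $p_X=0$ and $q_Z=0$. Then $p\succ q$ in each of these cases:

- (i) $X$ is the normal part of an early alarm of $q$, and $Z\in TA(p)$.
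- (ii) $X\in TA(q)$, and $Z$ is the normal part of a late alarm of $p$ [and $|EA(p)|\le|EA(q)|$].

**Property 16.** If $p=q+e_i$ with $i\in A\in DA(p)\cap DA(q)$, and $EA(p)=EA(q)$ [and $r(p_A)\le r(q_A)$], then $p\succ q$.

**Properties 17 and 18.** Props. 8 and 9, respectively, hold whenever $A\in DA(p)\cap DA(q)$, $EA(p)=EA(q)$, and $|LA(p)|=|LA(q)|$.

**Lemma B.1.** *Without the amendments, Prop. 15 is unsatisfiable, and Prop. 16 contradicts each of Props. 2 and 11.*

*Proof.* Take
$$g=1011100,\qquad u=1110100,\qquad v=1010101.$$
Both predictions have four ones and detect both anomalies. The set $\{2\}$ is the normal part of both an early and a late alarm of $u$, and $\{7\}\in TA(v)$. Case (i) requires $v\succ u$, while case (ii) requires $u\succ v$.

For $g=111$, Props. 2 and 11 each require $100\succ101$. The unamended Prop. 16 requires the opposite. ∎

**Lemma B.2.** *Props. 11, 13, 16, 17, and 18 follow from Props. 2, 4, 7, 8, and 9, respectively. Prop. 12 follows from Props. 3 and 4. Under the hypothesis of Prop. 14, the predictions have the same $\Phi,D,R,F,E,Y$.*

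*Proof.* The claims for Props. 11 and 16–18 are immediate.

**Prop. 12.** If both neighbors of $i$ were ones, we would have $r(q)<r(p)$. So adding $i$ merges no alarms, and $r(p_N)\le r(q_N)$. Prop. 3 or Prop. 4 applies.

**Prop. 13.** Assign each member of $TA$, $EA$, and $LA$ to the normal window that it meets. Only the number assigned to $N$ can differ between $p$ and $q$. Since $p\ne q$ and $w(p)=w(q)$, neither prediction fills $N$. No alarm of $p_N$ or $q_N$ then touches both ends of $N$, so each is counted exactly once. Hence $r(p_N)<r(q_N)$, and Prop. 4 applies.

**Prop. 14.** The claim is clear for $\Phi,D,F,Y$. The set $EA$ determines $E$. Finally, $R$ equals $|TA|$ plus the number of distinct normal parts of members of $EA\cup LA$. ∎

### B.3 Proof of Theorem 6.3

**Necessity.** For $g=001$, Prop. 5 gives $101$ and $011$ the same score. Prop. 15(i) requires $101\succ011$.

Now take $g=1011$, $A=\{3,4\}$, and $p=1101$. The prediction $p$ detects both anomalies and has no early or late alarm meeting $A$. The predictions $1111$ and $1110$ detect only the first anomaly. So Prop. 10 ranks $p$ above both. However, Prop. 7 requires $1111\succ p$, and Props. 8 and 9 each require $1110\succ p$.

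**Sufficiency.** Write the metric as $7\Lambda+\eta Y$, where $\Lambda=\mathrm{CALM}+\varepsilon U(D-E-R)$. If $p,q$ differ in at most two windows, then $|EA|$ and $|LA|$ each change by at most two, so $|Y(p)-Y(q)|\le6$. For such pairs, $\Lambda(p)>\Lambda(q)$ implies $p\succ q$.

**Props. 1–4, 6, 16–18.** CALM prefers $p$ by Thm. 6.1. It suffices to check that $D-E-R$ does not decrease from $q$ to $p$.

- In Prop. 1, $D$ rises by one, $E$ rises by at most one, and $R$ is fixed.
- In Props. 2 and 3, $p\le q$ pointwise, so $E(p)\le E(q)$. Both $D$ and $R$ are fixed.
- In Prop. 4, $R$ falls by at least one and $D$ is fixed. Only $N$ can be newly counted by $E$.
- In Prop. 6, $R$ falls by one and $D$ is fixed. Only the window before $A$ can be newly counted by $E$.
- In Props. 16–18, $EA$ is fixed, and so are $E$, $D$, and $R$.

**Props. 11–14.** These follow from the preceding step and Lemma B.2.

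**Props. 7–9, for $\varepsilon=0$.** Here $\Lambda=\mathrm{CALM}$.

**Prop. 5, for $\eta=0$.** If $p\ne q$, neither fills $N$, so $E$ agrees. All other terms of $\Lambda$ agree as well.

**Prop. 10, for $\varepsilon=1$.** We have $p_A\ne0$. If $q_A=0$, Prop. 1 applies. Otherwise an alarm of $q$ meets $A$ without detecting it, so it starts before the normal window $N$ preceding $A$. Thus $q=1$ on $N\cup\{\min A\}$ and $N\notin TA(q)$.

If $p(\min A)=1$, then $p$ has an early alarm with normal part $N$, contrary to the hypothesis. Hence $p(\min A)=0$ and $E(p)=E(q)-1$. Since $D,R,F$ agree, Lemma A.1(1) gives
$$\Lambda(p)-\Lambda(q)=U+\varphi(p_A)-\varphi(q_A)\ge1.$$

**Prop. 15, for $\eta=1$.** Erasing $X$ from $q$ and $Z$ from $p$ yields the same prediction, and each erasure lowers $R$ by one. So $p$ and $q$ have the same $R$, as well as the same $\Phi,D,F$. It suffices to show $E(p)\le E(q)$ and $Y(p)>Y(q)$.

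In case (i), every alarm of $p$ that meets an anomaly window avoids $Z$, so $q$ equals one on it. Hence $E(p)\le E(q)$, and $q$ crosses every boundary that $p$ crosses. Erasing $X$ removes one early alarm and at most one late alarm. Thus $Y(p)\ge Y(q)+1$.

In case (ii), the same argument shows that $p$ crosses every boundary that $q$ crosses. It also crosses the boundary to the left of $Z$, which $q$ does not. By the amendment, both cross the same normal-to-anomaly boundaries. Thus $Y(p)>Y(q)$. Suppose a window $N$ were counted by $E(p)$ but not by $E(q)$. Then $Z$ meets $N$, so $Z=N$ and $q_N=0$. Only $p$ would cross the right boundary of $N$, a contradiction.

These cases cover every set $S$ avoiding the four pairs. The bound on the number of values follows from Thm. 6.1, since $U\le8n^3$ and $D,E,R,|Y|=O(n)$. ∎

**Corollary B.3.** *Without the amendments, a set $S$ is satisfiable if and only if it omits Prop. 15 and contains none of $\{2,16\}$, $\{11,16\}$, $\{7,10\}$, $\{8,10\}$, $\{9,10\}$.*

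*Proof.* Necessity follows from Lemma B.1 and Thm. 6.3. If $16\notin S$, Thm. 6.3 also gives sufficiency.

Otherwise $2,11\notin S$. In $\mathrm{ACALM}_{\varepsilon,0}$, replace $\varphi(x)$ by $\sum_i2^{\ell-i}x_i$, and replace both $W(L)$ and $U$ by $2^L$. The new pattern score lies in $[1,2^L)$ on nonzero words. It increases under the changes in Props. 8 and 9 and whenever a one is added. Apart from Props. 2 and 11, the proofs above use only these facts about $\varphi$. They now cover the unamended Prop. 16 as well. ∎

## C Proofs of the Lower Bounds

An *$r$-chain* is a sequence of words of equal length, each with $r\ge1$ alarms, in which every word is preferred to its predecessor by Prop. 7, 8, or 9 when placed in an anomaly window.

**Lemma C.1.** *For $3\le r<\ell/2$, there is an $r$-chain of at least $\psi(\ell,r)-\frac32\ell^2$ words of length $\ell$.*

*Proof.* The chain has stages $s=1,\dots,\ell-2r$. In stage $s$, put $a=\lceil s/2\rceil$ and $b=\lfloor s/2\rfloor$. We use words
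$$0^{\ell+1-2r-s}\;1^{a_1+1}0^{b_1+1}\cdots1^{a_{r-1}+1}0^{b_{r-1}+1}\;1^{a_r+1}0^{b_r},$$
where $a_j,b_j\ge0$, $\sum a_j=a$, and $\sum b_j=b$. Each of the following operations moves a single one to the left and preserves $r$, so Prop. 9 applies to it.

- **(a)** If $j\ge2$ and $a_j>0$, move the first one of alarm $j$ to just after alarm $j-1$. This transfers a unit from $a_j$ to $a_{j-1}$.
- **(b)** If $j\ge2$ and $b_{j-1}>0$, move the last one of alarm $j$ to just before that alarm. This transfers a unit from $b_{j-1}$ to $b_j$.
- **(c)** If the first three alarms form $1^u\,0\,1\,0^v\,1^z$ with $z\ge3$, move the second one of the third alarm into the first gap. This gives $1^{u+2}\,0^v\,1\,0\,1^{z-2}$.

Start with $b_1=b$, $a_r=a$, and all other parameters zero. Proceed in three phases.

1. Transfer all of $a_r$ to $a_3$, using $(r-3)a$ operations (a). The first three alarms now form $1\,0^{b+1}\,1\,0\,1^{a+1}$.
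2. Apply (b) with $j=2$ exactly $b$ times, and then apply (c). The effect is
$$1^u0^{b+1}101^z\ \longrightarrow\ 1^u010^{b+1}1^z\ \longrightarrow\ 1^{u+2}0^{b+1}101^{z-2}.$$
Perform this round $\lfloor a/2\rfloor$ times.
3. Transfer all of $b_1$ to $b_r$, using $(r-1)b$ operations (b).

The number of words in the stage is
$$1+(r-3)a+\lfloor a/2\rfloor(b+1)+(r-1)b\ \ge\ (r-3)s+\frac{ab+1}2\ \ge\ (r-3)s+\frac{s^2}8.$$

It remains to join the stages. If $s$ is even, then $b_r=b\ge1$, and we extend the last alarm by one step using Prop. 7. For either parity, the current word now has $r+\lceil(s+1)/2\rceil$ ones. The first word of stage $s+1$ has equally many ones and alarms and starts earlier, so Prop. 8 applies.

Summing over the stages gives at least $\frac12(r-3)(\ell-2r)^2+\frac1{24}(\ell-2r)^3$ words. ∎

### Proof of Theorem 5.2

Assume first that $L\geq1$, and let $A$ be a longest anomaly window. For $L\ge30$, apply Lemma C.1 with $r=\lceil L/10\rceil$. For smaller $L$, take a single nonzero word. By (1), we obtain an $r$-chain on $A$ with
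$$h\ge\max\{1,\tfrac4{75}L^3-O(L^2)\}$$
words. We now build a strictly improving sequence of predictions, leaving the other anomaly windows empty.

For a normal window of length $\nu$, list the words
$$(10)^{k-1}1^j0^{\nu-2k+2-j},\qquad1\le k\le\lceil\nu/2\rceil,\quad1\le j\le\nu-2k+2,$$
in decreasing lexicographic order of $(k,j)$. Each improves on its predecessor by Prop. 3 or Prop. 4. The last has a single one.

Start with the first word of the chain in $A$ and the first word of each list in its normal window. Run through the lists one window at a time. By (3), this makes $Q-K$ improvements.

Next run through the chain in $A$. Then, in a single step, erase the remaining one of some normal window and reset $A$ to the first word of the chain. The number of alarms in $A$ is unchanged, so Prop. 6 makes this an improvement. Each normal window allows one such reset, and we traverse the chain $K+1$ times. The total number of improvements is
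$$(Q-K)+K+(K+1)(h-1),$$
which proves the first claim. If $L=0$, the list followed by the zero prediction gives $1+Q$ values, using Prop. 4 for the last step.

For the second claim, take $g=1^L(01)^K$ with $K=\lfloor n/8\rfloor$ and $L=n-2K$. The leading coefficient is $\frac18\cdot\frac4{75}\cdot\frac{27}{64}=\frac9{3200}$. ∎

### Proof of Theorem 5.1

The term $(1+\alpha)/2^r$ lies in $[2^{-r},2^{1-r})$, and these intervals are disjoint for different $r$.

**Part 1.** On $g=1^n$, the default LARM orders nonzero words first by their number of alarms and then by their value as binary numbers. In particular, it is injective. For each $x\in\{0,1\}^{n-3}$, the words $x001$ and $x010$ are consecutive in this order. Prop. 9 forces $m$ to increase at each of these $2^{n-3}$ places.

**Part 2.** Take $g=1^\ell0^{n-\ell}$ with $\ell=\lfloor n/2\rfloor$. For each $0\le k\le(n-\ell)/2$, fix a pattern with $k$ alarms in the normal window. The resulting scores lie in $[-2k-1,-2k+1)$, so different $k$ give different scores. For fixed $k$, different numbers $r$ of alarms in the anomaly window also give different scores.

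For each $3\le r\le\ell/4$, Lemma C.1 forces at least $\ell^3/192-\frac32\ell^2$ values. There are $\Omega(n^2)$ pairs $(k,r)$, which gives $\Omega(n^5)$ values.

**Part 3.** For $g=0001000$, Prop. 14 requires equal scores for $1000111$ and $1100110$. The default LARM gives $-14/3$ and $-5$.

For ALARM, choose $k$ with $2^k\ge4t$, and take
$$g=1^{2k+1}0,\qquad p=(10)^k01,\qquad q=(10)^k11.$$
Both predictions detect the anomaly, $p$ has an alarm inside it, and $q$ adds a redundant alarm at its end. Prop. 11 therefore requires $p\succ q$. The last step is a true false alarm of $p$, but it is the normal part of a late alarm of $q$. Hence
$$\mathrm{ALARM}(g,p)-\mathrm{ALARM}(g,q)<2^{1-k}-\frac1{2t}\le0.\qquad∎$$
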